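# Tracking Equilibria with Optimism at Every Time Scale

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how closely uncoupled gradient learners can follow the equilibria of a smooth monotone game that changes over time. Without strong monotonicity, known bounds on the total equilibrium gap of $T$ rounds are at least $\sqrt T$, however little the game changes, and their tightness was left open. We determine the optimal bounds up to logarithmic factors. Our algorithm is Optimistic Mirror Descent (OMD) with a hyperbolically discounted average in place of both the last gradient and the last iterate. Its total gap is $\tilde O(1+\min\{S_T,W_T,\sqrt{TV_T}\})$, where $S_T$ is the number of changes of the game, $W_T$ its total deviation from the mean game, and $V_T$ its total variation. None of these needs to be known. No deterministic method has a better dependence on any of them, even in bilinear games. The algorithm has a constant step size and no round counter, yet in a fixed game its last iterate converges at rate $\tilde O(1/t)$. The $1/\sqrt t$ barrier for stationary methods is therefore due to finite memory. We also show that stationary linear methods must lose a logarithm.

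## 1 Introduction

Most guarantees for learning in games assume that the same game is played in every round. In applications the game moves. The data distribution of a generative model shifts, the demand in a market drifts, and some feedback is corrupted. We would like the strategies actually played to stay near an equilibrium of the current game, without any player knowing when or by how much the game has changed.

For strongly monotone games, tracking follows from contraction towards a unique equilibrium (Duvocelle et al., 2023; Yan et al., 2023). Bilinear zero-sum games already lack this property. For time-varying matrix games, Zhang et al. (2022) bounded the total duality gap in terms of several measures of non-stationarity, and left the tightness of their bounds open. In terms of the total deviation $W_T$ from the mean game, their bound is $\tilde O(T^{3/4}(1+W_T)^{1/4})$. Anagnostides et al. (2023) bounded the sum of squared gaps of OMD by the movement of approximate equilibria, which gives $O(\sqrt{T(1+W_T)})$. Neither analysis goes below $\sqrt T$, although a total gap of $O(\log T)$ is possible in a fixed game (Cai & Zheng, 2023).

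The difficulty is that fast methods depend on a clock. They reach the last-iterate rate $1/t$ by pulling towards the initial point with a weight of order $1/t$ (Halpern, 1967; Yoon & Ryu, 2021; Cai & Zheng, 2023). If the game changes late, this weight has already vanished. Recent anchored and anytime methods also concern a fixed game (Sohrabi et al., 2026; Kim & Alacaoglu, 2026). A stationary method reacts to a late change as it would to an early one. However, Golowich et al. (2020) proved that stationary linear methods with finite memory cannot converge faster than $1/\sqrt t$.

**Contributions.** We build on the idea of Daskalakis et al. (2018) that optimism damps the rotation of gradient dynamics. They allow a general predictor of the next gradient, and experiment with a discounted average of past gradients. We use a mixture of discounted averages over *all* discount factors, and apply the same average to the iterates. We call the result Hyperbolic OMD.

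Our main theorem concerns a single round. Take any monotone game and any window of $W$ recent rounds. Up to logarithms, the current strategy has gap at most $1/W$ in that game, plus the discrepancies between the game and the feedback received in the window. A discrepancy that is $j$ rounds old is weighted by $1/(j+1)$. The feedback before the window may be any bounded sequence.

Summing over rounds gives total gap $\tilde O(1+\min\{S_T,W_T,\sqrt{TV_T}\})$, and we prove matching lower bounds. In particular, $\sqrt{T(1+W_T)}$ improves to $1+W_T$, up to logarithms. Corrupted feedback costs only its total magnitude, again up to logarithms. We have not optimized the constants or the powers of the logarithms.

## 2 Preliminaries: Time-Varying Games and Optimistic Mirror Descent

Each player chooses from a compact convex subset of a Euclidean space. The product $\mathcal Z$ of these sets has diameter at most $D>0$. A game is described by the operator $F$ that stacks the gradients of the players' losses with respect to their own strategies. We call $F$ an *$L$-smooth monotone game* if it is $L$-Lipschitz and $\langle F(z)-F(z'),z-z'\rangle\ge0$ on $\mathcal Z$. Smooth convex-concave zero-sum games are examples.

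With $N(z)$ the normal cone of $\mathcal Z$ at $z$, define
$$\mathrm{Gap}_F(z)=\max_{z'\in\mathcal Z}\langle F(z),z-z'\rangle,\qquad \mathrm{res}_F(z)=\min_{n\in N(z)}\|F(z)+n\|.$$
Then $\mathrm{Gap}_F\le D\cdot\mathrm{res}_F$. The gap bounds the sum of the players' gains from best responding, and hence the duality gap of a zero-sum game.

In round $t$ the players choose $z_t$, and each observes its own block of a vector $g_t$ with $\|g_t\|\le G$. Without corruption, $g_t=F_t(z_t)$, where $F_t$ is the current game. Writing $\|F\|=\sup_{\mathcal Z}\|F(z)\|$ and $F_{\rm avg}=\frac1T\sum_tF_t$, we set
$$S_T=\#\{2\le t\le T:F_t\ne F_{t-1}\},\quad W_T=\sum_{t=1}^T\|F_t-F_{\rm avg}\|,\quad V_T=\sum_{t=2}^T\|F_t-F_{t-1}\|.$$
The letters $c,C$ denote positive absolute constants that may change between occurrences.

### 2.1 One-Step Optimism vs Hyperbolic Optimism

Given a predictor $M_{t+1}$ of the next gradient, the update of Daskalakis et al. (2018), with a projection added, is
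$$z_{t+1}=\Pi_{\mathcal Z}\big(z_t-\eta(g_t+M_{t+1}-M_t)\big).$$
Standard OMD takes $M_{t+1}=g_t$.

Fix weights with
$$\sum_{i\ge1}a_i=1,\qquad \frac1{12i^2}\le a_i\le\frac4{i^2},\tag{1}$$
and for any sequence write $\bar x_t=\sum_{i\ge1}a_ix_{t-i}$. The simplest choice is
$$a_i=\frac1{i(i+1)}=\int_0^1\lambda(1-\lambda)^{i-1}d\lambda,$$
the uniform mixture of all exponential moving averages. *Hyperbolic OMD* is
$$z_{t+1}=\Pi_{\mathcal Z}\big(\bar z_{t+1}-\eta(g_t+M_{t+1}-M_t)\big),\qquad M_t=\bar g_t,\tag{2}$$
where $z_t=z_1\in\mathcal Z$ and $g_t=0$ for $t\le0$. Each player runs (2) on its own block. Equivalently,
$$z_t=\Pi_{\mathcal Z}(\bar y_t-\eta g_{t-1}),\qquad y_t=z_t-\eta(g_t-g_{t-1}).\tag{3}$$

Stepping from an average of past iterates goes back to Mann (1953). It is used in the golden ratio algorithm (Malitsky, 2020) and in Lookahead for GANs (Chavdarova et al., 2021). Long memory kernels are classical for monotone evolution equations (Clément & Nohel, 1981), and Dungey (2011) showed that heavy-tailed averaging improves the asymptotic regularity of linear operators. What we add is a near-optimal nonlinear estimate, valid at each round, for an explicit method with arbitrary feedback errors.

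### 2.2 Implementation with Moving Averages

The weights $a_i=\sum_{k\ge1}4^{-k}(1-2^{-k})^{i-1}$ also satisfy (1). For these, $\bar y_t=\sum_k2^{-k}x^k_t$, where $x^k_1=z_1$ and
$$x^k_{t+1}=(1-2^{-k})x^k_t+2^{-k}y_t.$$
For Theorems 1 and 2 below to hold during $T$ rounds, it suffices to update $2\lceil\log_2T\rceil$ of these averages and leave the others at $z_1$. Appendix A.2 verifies both claims.

## 3 An Illustrative Example: Learning a Mean with a Weak Discriminator

This section gives intuition and is not used in the proofs. Consider the mean-learning WGAN of Daskalakis et al. (2018) in one dimension, with the discriminator scaled by a small $\lambda$:
$$\min_\theta\max_w\ \lambda w(v-\theta).$$
In the coordinate $z=(\theta-v)+\mathrm iw$ we have $F(z)=\mathrm i\lambda z$. With $\mu=\eta\lambda$, standard OMD is $z_{t+1}=(1-2\mathrm i\mu)z_t+\mathrm i\mu z_{t-1}$. Its dominant characteristic root has squared modulus $(1+\sqrt{1-4\mu^2})/2\approx1-\mu^2$. A rotation of frequency $\omega$ is thus damped at a rate of order $\omega^2$. For $\lambda=T^{-1/2}$, a single unit shift of $v$ causes a total residual of order $\sqrt T$ over the next $T$ rounds.

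Now apply the hyperbolic average to a rotation $y_t=e^{\mathrm i\omega t}$. It puts mass of order $|\omega|$ on rounds more than $1/|\omega|$ in the past, whose phases are spread around the circle. Hence $|\bar y_t|\le1-c|\omega|$. Every rotation loses a constant fraction of its amplitude per revolution, however slow it is.

## 4 Last-Iterate Stability of Hyperbolic OMD

We first show that stationarity has a price. A *stationary linear method* is an unconstrained iteration $z_t=z_0-\sum_{j=1}^tk_jg_{t-j}$ with fixed real coefficients $k_j$. Its memory may be infinite. Consider the games $F(z)=\lambda z$ on $\mathbb C$ with $\operatorname{Re}\lambda\ge0$ and $|\lambda|\le1$. These are convex-concave quadratic games with one variable per player.

**Proposition 1.** *Suppose a stationary linear method started at $z_0=1$ has uniformly bounded iterates on these games. Then its worst-case residual $r(t)=\sup_\lambda|\lambda z_t|$ is not $o(\log t/t)$.*

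The proof is in Appendix B. Our main result, proved in Appendix A, shows that the price is only polylogarithmic, even for nonlinear games with constraints and errors.

**Theorem 1 (Last-iterate stability).** *There are absolute constants $c_0,C>0$ with the following property. Run Hyperbolic OMD with $0<\eta\le c_0/L$ on any feedback sequence bounded by $G$. Let $F$ be any $L$-smooth monotone game, and put $\delta_s=\|g_s-F(z_s)\|$. Then for all $1\le W\le t$,*
$$\mathrm{res}_F(z_t)\le C\log^6(W+1)\left(\frac{D/\eta+G}{W}+\sum_{j=0}^{W-1}\frac{\delta_{t-j}}{j+1}\right).$$

The algorithm knows neither $F$ nor $W$. The players need not even start together, since a player who starts late behaves as if its earlier feedback had been zero.

**Corollary 1.** *In a fixed $L$-smooth monotone game with exact feedback and $\eta=c_0/L$,*
$$\mathrm{res}_F(z_t)\le C(LD+G)\log^6(t+1)/t.$$
*If instead $\mathcal Z=\mathbb R^d$ and $F(z^*)=0$, then $\|F(z_t)\|\le CL\|z_1-z^*\|\log^7(t+1)/t$.*

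Without constraints, (2) is a stationary linear method. So the lower bound of Golowich et al. (2020) does not extend to infinite memory.

## 5 Tracking Time-Varying Games

In this section each $F_t$ is a $1$-smooth monotone game, $D,G\le3$, and $\eta=c_0$. The total gap is controlled by the best piecewise constant approximation of the sequence of games.

**Theorem 2 (Tracking).** *Let $g_t=F_t(z_t)+\xi_t$ with arbitrary corruptions $\xi_t$. For every sequence $H_1,\dots,H_T$ of $1$-smooth monotone games that changes $S$ times,*
$$\sum_{t=1}^T\mathrm{Gap}_{F_t}(z_t)\le C\log^7(T+1)\Big(1+S+\sum_{t=1}^T\|F_t-H_t\|+\sum_{t=1}^T\|\xi_t\|\Big).$$
*In particular, without corruption,*
$$\sum_{t=1}^T\mathrm{Gap}_{F_t}(z_t)\le C\log^7(T+1)\Big(1+\min\big\{S_T,\ W_T,\ \sqrt{TV_T}\big\}\Big).$$

The same bound applies to every player's regret against its round-by-round best responses. Each of the three terms is optimal up to the logarithmic factor, even for a centralized method that knows the three quantities.

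**Theorem 3 (Lower bound).** *Let $1\le E\le T/2$ be an integer. For every deterministic method that plays $z_t$ and then observes $F_t(z_t)$, there are bilinear zero-sum games $F_1,\dots,F_T$ on two unit balls of $\mathbb R^{3T}$ with*
$$W_T\le E,\qquad\sqrt{TV_T}\le2E,\qquad\sum_t\mathrm{Gap}_{F_t}(z_t)\ge E/6.$$
*There is also such a sequence with $S_T\le E$ and total gap at least $E/6$.*

A game can change substantially while its equilibrium barely moves. The bound of Anagnostides et al. (2023) for OMD covers this case, and Hyperbolic OMD retains a bound of that form at the cost of one logarithm.

**Proposition 2.** *Without corruption, for any $z_1^*,\dots,z_T^*\in\mathcal Z$ with path length $P=\sum_{t\ge2}\|z^*_t-z^*_{t-1}\|$,*
$$\sum_t\mathrm{Gap}_{F_t}(z_t)^2\le C\Big((1+P)\log(T+1)+\sum_{t\ge2}\|F_t-F_{t-1}\|^2+\sum_t\mathrm{Gap}_{F_t}(z_t^*)\Big).$$

These results are proved in Appendix B.

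## A Last-Iterate Stability in Monotone Games

We bound the velocity $\|y_s-y_{s-1}\|$ by following a random walk into the past, with step distribution $(a_i)$. Monotonicity makes the size of a difference $y_r-y_{r-h}$ a submartingale along the walk, up to errors. The variance gained along the walk pays for replacing the lag $h$ by $2h$. After logarithmically many doublings, the lag reaches the length of the window. Comparing a solution with its translates is the difference quotient method from regularity theory.

### A.1 Proof of Theorem 1

Relabel time so that the window consists of rounds $1,\dots,W$. All the points $y_s$, including those before the window, lie in a set of diameter $B=D+4\eta G$. By (3), the vector $n_s=\bar y_s-\eta g_{s-1}-z_s$ belongs to $N(z_s)$. For $1\le s\le W$ define
$$q_s=\eta F(z_s)+n_s,\qquad e_s=\eta(F(z_s)-g_s),\qquad b_s=z_s-y_s,$$
and let $\beta=\eta L$. Inside the window,
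$$y_s=\bar y_s-q_s+e_s,\qquad\langle q_s-q_r,z_s-z_r\rangle\ge0,\tag{4}$$
$$\|b_1\|\le B,\qquad\|b_s\|\le\beta\|z_s-z_{s-1}\|+\eta\delta_s+\eta\delta_{s-1}\quad(s\ge2).\tag{5}$$
By (1), $\sum_{i\ge j}a_i\le8/j$.

We write $(f*x)_s=\sum_{r=1}^sf_{s-r}x_r$, and set
$$\varphi_j=\frac{\log^5(j+2)}{j+1},\qquad\varepsilon_s=\eta\delta_s+B\,\mathbb 1[s=1],\qquad\Psi=\varphi*\varepsilon.$$
For a lag $h\ge1$ and $r\le W$, let $u^h_r=y_r-y_{r-h}$ if $r>h$, and $u^h_r=0$ otherwise. Its variance over one step of the walk is
$$v^h_r=\sum_ia_i\|u^h_{r-i}-\bar u^h_r\|^2.$$
We use three lemmas, whose proofs are in Appendix A.2.

**Lemma 1 (One step).** *For $h<r\le W$ let*
$$\alpha_r=\eta\delta_r+\eta\delta_{r-h}+\frac{8B}{r-h},\qquad\gamma_r=\|b_r\|+\|b_{r-h}\|,$$
*and let $\alpha_r=\gamma_r=0$ for $r\le h$. Then $\|u^h_r\|^2\le(\|\bar u^h_r\|+\alpha_r)^2+\gamma_r^2$ for all $r\le W$.*

**Lemma 2 (Doubling the lag).** *For all $r\le W$,*
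$$\Big(\sum_ia_i\|u^h_{r-i}\|^2\Big)^{1/2}\le\frac1{2h}\sum_{i=1}^h\|u^{2h}_{r-i}\|+6\sqrt{hv^h_r}+B\,\mathbb 1[1\le r\le3h].$$

**Lemma 3 (The walk).** *Let $X_n$ be a sum of $n$ independent variables with law $(a_i)$. Then $\Pr(X_n=j)\le Cn\log^2(j+2)/j^2$ for all $j\ge1$.*

**Step 1: the walk.** Fix $2\le s\le W$ and put $\sigma_0=s$. Level $k\ge0$ uses
$$h=2^k,\qquad R_k=72(k+1)^22^k.$$
It starts at $\tau_0=\sigma_k$ and moves by $\tau_{n+1}=\tau_n-J_{n+1}$, where the $J_n$ have law $(a_i)$. Draw $N_k\ge0$ with $\Pr(N_k\ge n)=(1-1/R_k)^n$, and draw $U_k$ uniformly from $\{1,\dots,h\}$. The next level starts at $\sigma_{k+1}=\tau_{N_k}-U_k$. All draws are independent. They belong to the analysis only, and the trajectory of the algorithm is fixed.

Define
$$m_k=2^{-k}\big(\mathbb E\|u^{2^k}_{\sigma_k}\|^2\big)^{1/2}.$$
Then $m_0=\|y_s-y_{s-1}\|$, and $m_k=0$ once $2^k\ge s$.

**Step 2: one level.** Fix $k$, and abbreviate $u=u^h$, $v=v^h$, $N=N_k$ and $R=R_k$. Put
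$$A_n=\sum_{l<n}\alpha_{\tau_l},\qquad Q_n=\sum_{l<n}\gamma_{\tau_l}^2,\qquad Y_n=\sqrt{\|u_{\tau_n}\|^2+Q_n}.$$
These variables are bounded, because the walk visits each round at most once.

Condition on $\tau_0,\dots,\tau_n$. This determines $A_{n+1}$ and $\rho=\sqrt{\|\bar u_{\tau_n}\|^2+Q_{n+1}}$. Lemma 1 gives $Y_n\le\rho+\alpha_{\tau_n}$. The conditional mean of $Y_{n+1}$ is at least $\rho$ by Jensen's inequality, and its conditional second moment is $\rho^2+v_{\tau_n}$. Hence
$$\mathbb E\big[(Y_{n+1}+A_{n+1})^2\mid\tau_0,\dots,\tau_n\big]\ge(\rho+A_{n+1})^2+v_{\tau_n}\ge(Y_n+A_n)^2+v_{\tau_n}.$$
Since $N$ is independent of the walk and $\Pr(N\ge n)=R\Pr(N=n)$, summing gives
$$h^2m_k^2+R\,\mathbb Ev_{\tau_N}\le\mathbb E(Y_{N+1}+A_{N+1})^2.\tag{6}$$

Apply Lemma 2 at $r=\tau_N$, followed by the inequalities of Minkowski and Jensen. The square root of the right side of (6) is then at most $hm_{k+1}+6\sqrt{h\,\mathbb Ev_{\tau_N}}+\mathcal E_k$, where
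$$\mathcal E_k=(\mathbb EA_{N+1}^2)^{1/2}+(\mathbb EQ_{N+1})^{1/2}+B\Pr(1\le\tau_N\le3h)^{1/2}.$$
Now use $(x+x')^2\le x^2/(1-\vartheta_k)+x'^2/\vartheta_k$, with
$$x'=6\sqrt{h\,\mathbb Ev_{\tau_N}},\qquad\vartheta_k=\frac{36h}R=\frac1{2(k+1)^2}.$$
The variance terms cancel, leaving $m_k\le(1-\vartheta_k)^{-1/2}(m_{k+1}+2^{-k}\mathcal E_k)$. The product of the factors $(1-\vartheta_k)^{-1/2}$ converges, so
$$\|y_s-y_{s-1}\|\le C\sum_{k\ge0}2^{-k}\mathcal E_k.\tag{7}$$

**Step 3: the errors.** Let $p_k(j)$ be the probability that $s-j$ is among $\tau_0,\dots,\tau_N$. Then $p_k(j)=R\Pr(\tau_N=s-j)$. Define
$$P_k(j)=\min\Big\{1,\frac{R_k\log(j+2)}{j+1}\Big\}.$$
This equals $1$ for $j\le6h$, and it satisfies $P_k(j)\le2P_k(j+h)$.

We claim that $p_k(j)\le CP_k(j)^2$. This is trivial for $j\le6h$. The variable $s-\tau_N$ is a sum of $N_0+\dots+N_k$ steps with law $(a_i)$, plus an independent shift smaller than $h$. The number of steps is independent of the steps and has mean at most $2R$. For $j>6h$, Lemma 3 therefore gives $\Pr(\tau_N=s-j)\le CR\log^2(j+2)/j^2$. Together with $p_k(j)\le1$, this proves the claim.

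By Minkowski's inequality and linearity,
$$(\mathbb EA_{N+1}^2)^{1/2}\le\sum_j\alpha_{s-j}\sqrt{p_k(j)},\qquad\mathbb EQ_{N+1}=\sum_j\gamma_{s-j}^2p_k(j).$$
Also $\Pr(1\le\tau_N\le3h)\le CP_k(s-1)^2$. For $s\le6h$ this is trivial. Otherwise the probability is a sum of $3h\le R$ terms $p_k(j)/R$ with $s/2\le j<s$.

Put $\varepsilon'_r=\eta\delta_r+B/r$. Using $P_k(j)\le2P_k(j+h)$ for the terms shifted by $h$, we obtain
$$\mathcal E_k\le C\Big((P_k*\varepsilon')_s+(P_k^2*\|b\|^2)_s^{1/2}\Big).$$
Splitting the sums over $k$ at $2^k=j+1$ gives
$$\sum_k2^{-k}P_k(j)\le\frac{C\log^4(j+2)}{j+1},\qquad\sum_k(k+1)^24^{-k}P_k(j)^2\le\frac{C\log^9(j+2)}{(j+1)^2}\le C\varphi_j^2.$$
We also use
$$\sum_{r=1}^s\frac1{r(s-r+1)}\le\frac{C\log(s+1)}s.\tag{8}$$
Insert these bounds into (7). For the terms involving $b$, apply Cauchy–Schwarz in $k$ with the summable weights $(k+1)^{-2}$. The result is
$$\|y_s-y_{s-1}\|\le C\Big(\Psi_s+(\varphi^2*\|b\|^2)_s^{1/2}\Big).\tag{9}$$
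This also holds for $s=1$, since $B\le C\Psi_1$.

**Step 4: absorbing the prediction error.** Feedback errors enter (9) through $\varphi$, which is not summable. Because of the optimistic correction, the error from not knowing the current gradient enters only through $\varphi^2$, which is summable. This is what permits a constant step size.

We have $\varphi_i\le2\varphi_j$ for $j/2\le i\le j$, and so $\sum_{i=0}^j\varphi_i^2\varphi_{j-i}^2\le C\varphi_j^2$. Minkowski's inequality gives
$$(\varphi^2*\Psi^2)_s^{1/2}\le\sum_{r=1}^s\varepsilon_r\Big(\sum_{i=0}^{s-r}\varphi_i^2\varphi_{s-r-i}^2\Big)^{1/2}\le C\Psi_s.$$
Moreover $\Psi_{s-1}\le2\Psi_s$ and $\varepsilon_s\le C\Psi_s$.

Let $\Theta=\max_{1\le s\le W}\|b_s\|/\Psi_s$, which is finite. By (9), $\|y_s-y_{s-1}\|\le C(1+\Theta)\Psi_s$. Since $z=y+b$, a bound of the same form holds for $\|z_s-z_{s-1}\|$ when $s\ge2$. Now (5) gives $\Theta\le C\beta(1+\Theta)+C$. If $c_0$ is small enough, then $\Theta\le C$, and
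$$\|y_s-y_{s-1}\|\le C\Psi_s\qquad(1\le s\le W).$$

**Step 5: the residual.** By (4), $\eta\,\mathrm{res}_F(z_W)\le\|q_W\|\le\|y_W-\bar y_W\|+\eta\delta_W$. Telescoping $y_W-y_{W-i}$ for $i<W$, and then using (8), gives
$$\|y_W-\bar y_W\|\le\frac{8B}W+\sum_{j=0}^{W-2}\frac8{j+1}\|y_{W-j}-y_{W-j-1}\|\le C\log^6(W+1)\sum_{j=0}^{W-1}\frac{\varepsilon_{W-j}}{j+1}.$$
Dividing by $\eta$ proves the theorem. ∎

### A.2 Omitted Proofs

*Proof of Lemma 1.* The case $r\le h$ is trivial. For $r>h$, put $u=u^h_r$ and $m=\bar y_r-\bar y_{r-h}+e_r-e_{r-h}$. The averages $\bar y_r-\bar y_{r-h}$ and $\bar u^h_r$ differ only in the terms $i\ge r-h$, so $\|m\|\le\|\bar u^h_r\|+\alpha_r$. By (4), $m-u=q_r-q_{r-h}$ and $\langle m-u,\,u+b_r-b_{r-h}\rangle\ge0$. Therefore
$$\|m\|^2\ge\|u\|^2-2\gamma_r\|m-u\|+\|m-u\|^2\ge\|u\|^2-\gamma_r^2.\qquad∎$$

*Proof of Lemma 2.* The left side is at most $\|\bar u^h_r\|+\sqrt{v^h_r}$. Let $x=\frac1{2h}\sum_{i=1}^{2h}u^h_{r-i}$. Since $a_i\ge1/(48h^2)$ for $i\le2h$,
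$$\|x-\bar u^h_r\|^2\le\frac1{2h}\sum_{i=1}^{2h}\|u^h_{r-i}-\bar u^h_r\|^2\le24hv^h_r.$$
So the left side is at most $\|x\|+6\sqrt{hv^h_r}$. If $r>3h$, pairing $i$ with $i+h$ gives $x=\frac1{2h}\sum_{i=1}^hu^{2h}_{r-i}$. If $1\le r\le3h$, then $\|x\|\le B$. If $r\le0$, then $x=0$. ∎

*Proof of Lemma 3.* Let $\hat a$ be the characteristic function of one step. For $0<|\omega|\le\pi$,
$$1-|\hat a(\omega)|^2\ge a_1\sum_{1\le i\le\pi/|\omega|}a_{i+1}(1-\cos i\omega)\ge c|\omega|.$$
Fourier inversion gives $\max_j\Pr(X_n=j)\le C/(n+1)$. Expanding $X_n^2$ on the event $X_n=j$ yields
$$j^2\Pr(X_n=j)=n\,\mathbb E[J_1^2;X_n=j]+n(n-1)\,\mathbb E[J_1J_2;X_n=j].$$
The first expectation is at most $\max_ii^2a_i\le4$. For $n\ge2$, the second is at most
$$\Big(\sum_{i\le j}ia_i\Big)^2\max_l\Pr(X_{n-2}=l)\le\frac{C\log^2(j+2)}{n-1}.\qquad∎$$

*The claims of Section 2.2.* The weights sum to $\sum_k2^{-k}=1$. A term with $i\le2^k\le2i$ is at least $1/(4ei^2)\ge1/(12i^2)$. The $k$th term is at most $4\int_{2^{-k-1}}^{2^{-k}}\lambda(1-\lambda)^{i-1}d\lambda$, so $a_i\le4/i^2$.

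Freezing the averages with $k>2\lceil\log_2T\rceil$ changes $\bar y_s$ by at most $B/T^2$. Include this change in $e_s$, and replace $\eta\delta_s$ by $\eta\delta_s+B/T^2$ throughout the proof. The extra terms contribute at most $B/W$ to the last sum in Step 5. ∎

## B Tracking Bounds and Lower Bounds

*Proof of Theorem 2.* Let $I$ be an interval on which $H_t=H$. For $t\in I$ we have $\delta_t=\|g_t-H(z_t)\|\le\|F_t-H\|+\|\xi_t\|$ and
$$\mathrm{Gap}_{F_t}(z_t)\le D\big(\mathrm{res}_H(z_t)+\|F_t-H\|\big).$$
Apply Theorem 1 at each $t\in I$, with the window reaching back to the start of $I$. Summing over $t$ produces harmonic sums, so
$$\sum_{t\in I}\mathrm{res}_H(z_t)\le C\log^7(T+1)\Big(1+\sum_{t\in I}\delta_t\Big).$$
Adding over the $S+1$ intervals proves the first claim.

For the second, the choices $H_t=F_t$ and $H_t=F_{\rm avg}$ give $S_T$ and $W_T$. If $V_T=0$ then $S_T=0$. Otherwise, cut time into blocks of length $n=\lceil\sqrt{T/V_T}\rceil$, and let $H_t$ be the first game of the block containing $t$. Then
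$$S+\sum_t\|F_t-H_t\|\le T/n+(n-1)V_T\le2\sqrt{TV_T}.\qquad∎$$

*Proof of Proposition 2.* We adapt the usual dynamic regret analysis of OMD. Let $B$, $b_t$, $n_t$ and $\beta$ be as in Appendix A, and put $\Gamma_t=\sum_ia_i\|y_{t-i}-y_t\|^2$. Since $\eta g_t+n_t=\bar y_t-y_t$,
$$\eta^2\mathrm{res}_{F_t}(z_t)^2\le\|\bar y_t-y_t\|^2\le\Gamma_t,\qquad\|y_t-y_{t-1}\|^2\le12\Gamma_t.$$
Also $\eta\langle g_t,z_t-z_t^*\rangle\le\langle\bar y_t-y_t,\,y_t-z^*_t+b_t\rangle$. Expanding the inner product and using Young's inequality gives
$$2\eta\langle g_t,z_t-z_t^*\rangle\le\sum_ia_i\|y_{t-i}-z_t^*\|^2-\|y_t-z_t^*\|^2-\tfrac12\Gamma_t+2\|b_t\|^2.\tag{10}$$
By monotonicity, the left side is at least $-2\eta\,\mathrm{Gap}_{F_t}(z_t^*)$.

Set $z^*_t=z^*_1$ for $t\le0$, and let $f_t=\|y_t-z_t^*\|^2$. Then $\|y_{t-i}-z_t^*\|^2\le f_{t-i}+2B\|z_t^*-z_{t-i}^*\|$. Summed over $t\le T$, the first two terms on the right of (10) are therefore at most
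$$\sum_ia_i\min\{i,T\}(f_0+2BP)\le C(f_0+BP)\log(T+1).$$

With $\nu_t=\|F_t-F_{t-1}\|$, for $t\ge2$ we have
$$\|b_t\|\le\beta\big(\sqrt{12\Gamma_t}+\|b_t\|+\|b_{t-1}\|\big)+\eta\nu_t.$$
For small $c_0$ this implies
$$\sum_t\|b_t\|^2\le\tfrac18\sum_t\Gamma_t+C\eta^2\Big(\|g_1\|^2+\sum_{t\ge2}\nu_t^2\Big).\tag{11}$$
Summing (10) and inserting (11) bounds $\frac14\sum_t\Gamma_t$ by a constant times the right side of the proposition. ∎

*Proof of Corollary 1.* The first claim is Theorem 1 with $W=t$.

For the second, let $D_0=\|z_1-z^*\|$, which we may assume positive. Apply (10) and (11) with $z_s^*=z^*$. The left side of (10) is nonnegative, $P=0$, and $\eta\|g_1\|\le c_0D_0$. Hence $\sum_{s\le t}\|b_s\|^2\le CD_0^2\log(t+1)$. By induction, (10) also gives $f_s\le D_0^2+2\sum_{r\le s}\|b_r\|^2$.

The proof of Theorem 1 uses $D$ and $G$ only to bound $\|b_1\|$ and the diameter of $\{y_s\}_{s\le t}$. It therefore applies with $B=CD_0\sqrt{\log(t+1)}$. ∎

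*Proof of Theorem 3.* We use the chain and resisting oracle of Nemirovski (1992) and Ouyang & Xu (2021). We spread the right-hand side over many coordinates, so that a new hard instance can be introduced by a very small change of the game.

Let $n=\lfloor T/(2E)\rfloor\ge T/(4E)$ and $m=3n$. The games are
$$\min_\theta\max_w\ \langle w,A\theta-c_t\rangle,\qquad F_t(\theta,w)=(A^\top w,\ c_t-A\theta).$$
There are $E$ epochs of $2n$ rounds, after which $c_t=0$. Each epoch has orthonormal vectors $x_1,\dots,x_m$ in the $\theta$-space and $x'_1,\dots,x'_m$ in the $w$-space, orthogonal to those of the other epochs. With $x'_{m+1}=0$, the epoch contributes the block
$$\tfrac12\sum_{j=1}^m(x'_j-x'_{j+1})x_j^\top$$
to $A$, so $\|A\|\le1$. In round $i$ of the epoch,
$$c_t=\frac{\rho_i}{2n\sqrt m}\sum_{j\le n}x'_j,\qquad\rho_i=1-\frac{|i-n|}n.$$

The vectors are chosen as the method runs. Those with $j\le n$ are chosen at the start of the epoch. The vectors $x_{n+i},x'_{n+i}$ are chosen just after the play in round $i$. Each new vector is orthogonal to all plays so far and to all vectors already chosen, which is possible in dimension $3T$. The feedback in each round involves only vectors chosen by then. The transcript is thus consistent with the final matrix $A$, and $\langle\theta_t,x_m\rangle=0$ throughout the epoch.

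The point $\theta^*=\frac{\rho_i}{n\sqrt m}\sum_j\min\{j,n\}x_j$ has norm at most $1$ and solves $A\theta^*=c_t$. So the game has value zero, and the gap is at least $\|A\theta_t-c_t\|$. Testing against the unit vector $m^{-1/2}\sum_jx'_j$ gives
$$\|A\theta_t-c_t\|\ge\rho_i/(2m).$$
Since $\sum_i\rho_i=n$, each epoch contributes at least $1/6$ to the total gap.

Finally, $\|c_t\|\le\rho_i/(2n)$. Hence $W_T\le2\sum_t\|c_t\|\le E$ and $V_T\le E/n\le4E^2/T$. For the statement about $S_T$, take $\rho_i\equiv1$ instead. ∎

*Proof of Proposition 1.* Let $|z_t|\le K$ for all $t$ and $\lambda$. The series $\kappa(\zeta)=\sum_jk_j\zeta^j$ and $Z_\lambda(\zeta)=\sum_tz_t\zeta^t$ satisfy
$$(1-\zeta)(1+\lambda\kappa)Z_\lambda=1.$$
Each $Z_\lambda$ is analytic in the unit disc. So $\kappa$ extends meromorphically to the disc and omits every value $-1/\lambda$. Near a pole it would take all large values, so it has no poles. The omitted values include the half-plane $\operatorname{Re}\le-1$. Thus $\operatorname{Re}\kappa>-1$, and since $\kappa(0)=0$, the function $\Lambda=2+|\operatorname{Re}\kappa|$ has mean at most $4$ on each circle $|\zeta|=\rho<1$.

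We claim that
$$\int_{-1}^1\frac{d\mu}{|1+\mathrm i\mu\kappa|^2}\ge\frac2{5\Lambda}.$$
Let $\chi=\operatorname{Im}\kappa$. If $|\chi|\le\Lambda$, the denominator is at most $5$ for $|\mu|\le1/\Lambda$. Otherwise, restrict to $\mu\chi\in[1-\Lambda/|\chi|,1]$. This interval of $\mu$ has length $\Lambda/\chi^2$, and on it the denominator is at most $2\Lambda^2/\chi^2$. The claim follows in both cases.

Take $\lambda=\mathrm i\mu$. Then $\int_{-1}^1|z_t|^2d\mu\le\int\min\{K^2,r(t)^2/\mu^2\}d\mu\le4Kr(t)$. By Parseval's identity and Cauchy–Schwarz, with averages over $|\zeta|=\rho$,
$$4K\sum_t\rho^{2t}r(t)\ge\frac25\operatorname{avg}\frac1{|1-\zeta|^2\Lambda}\ge\frac1{10}\Big(\operatorname{avg}\frac1{|1-\zeta|}\Big)^2\ge c\log^2\frac1{1-\rho}.$$
If $r(t)=o(\log t/t)$, the left side is $o\big(\log^2\frac1{1-\rho}\big)$ as $\rho\to1$, a contradiction. ∎
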